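# Data-Efficient Quickest Outlying Sequence Identification in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of sensors reports to a fusion center that cannot reply. At an unknown time the observations at an unknown subset of the sensors change in distribution. Fixed limits on how often the sensors observe and transmit before the change are known to have no first-order effect on the detection delay. Here the fusion center must also name the affected subset, with a small probability of error for every change point. The limits on observations then have a first-order cost, because the unaffected sensors stay asleep and still have to be cleared. The optimal delay is found in closed form under Lorden's criterion, and as the value of a scheduling problem under Pollak's. For equal duty cycles, among other cases, this problem is solved by sampling in synchronized bursts, which is up to twice as fast as DE-CuSum sampling. For three or more Gaussian sensors that differ only in their duty cycles, all below one, a single policy is optimal in Pollak's sense for every subset if and only if, of any two duty cycles, the larger is an integer multiple of the smaller.

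## I. Introduction

When a sensor network raises an alarm, the operator usually needs to know where the event took place. A repair crew must be sent to the damaged spans of a bridge, and a quarantine must cover every infected district. Since such events are rare, the sensors should also spend most of their time asleep and silent.

The minimax theory of quickest change detection (QCD) rests on the criteria of Lorden [3] and Pollak [4]; see also [5]. For a change in an unknown subset of streams, first-order and second-order optimal rules are given in [6] and [7], and recent work is surveyed in [14]. In [2], Banerjee and Veeravalli constrained the fraction of observations taken before the change and introduced the DE-CuSum algorithm. In [1] they treated a network with an unknown outlying subset and constrained the transmissions as well. They showed that neither constraint affects the delay to first order. Their algorithms announce that some sequences are outlying, but come with no guarantee about which ones.

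Joint detection and identification is studied in [8]–[12]. The error criterion used below, which takes the worst case over the change point, comes from that literature [9], [11], [12]. However, in these papers every observation is available. Identification of anomalous streams under sampling constraints is studied in [13] and the references there. In that work there is no change point, and a central controller chooses what to observe.

In this paper we ask whether data-efficiency remains free in the network of [1] when the outlying sequences must be named. It does not. An affected sensor notices the change and stays awake. An unaffected sensor never learns of the change, so the evidence that clears it arrives at its pre-change duty cycle. The best way to spread that duty cycle over time is a scheduling problem, and most of the paper concerns it.

Suppose, for example, that the sensors are identical, with a Gaussian mean shift of K-L divergence $I$ and duty cycle $\beta$. Suppose also that the false alarm rate and the probability of misidentification are both at most $\epsilon$. If at least one sensor is unaffected, we show that the optimal delays are asymptotic to
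$$
\frac{1}{\beta}\,\frac{|\log\epsilon|}{I}\quad\text{(Lorden)},\qquad
\Big(\frac{1}{2\beta}+1-\frac{\beta}{2}\Big)\frac{|\log\epsilon|}{I}\quad\text{(Pollak)}.
$$
Theorems 5.2 and 5.3 give the optimal delays for arbitrary sensors. Theorem 5.4 establishes the optimality of bursts. Theorem 5.5 shows that uniform optimality over all subsets, which always holds in [1], now depends on an arithmetic condition on the duty cycles.

Several of our tools are borrowed. The change of measure in Lemma 3.1 follows [5], [9] and [10]. Our algorithm combines sparse probing, as in [16] and [17], with a unanimous vote, as in [15], over a limited window, as in [10]. The scheduling arguments use the mass transport form of Little's law [18] and Loynes' construction [19].

## II. Data-Efficient Detection Without Identification

We first recall the model of [1]. There are $L\ge2$ sensors, and sensor $\ell$ has access to a sequence $\{X_{n,\ell}\}_{n\ge1}$. All the observations are independent. Under $\mathbb P_\gamma^\kappa$, where $\kappa\subset\{1,\dots,L\}$ is nonempty, $X_{n,\ell}$ has density $f_{1,\ell}$ if $\ell\in\kappa$ and $n\ge\gamma$, and density $f_{0,\ell}$ otherwise. Under $\mathbb P_\infty$ there is no change. Let
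$$
I_\ell=D(f_{1,\ell}\|f_{0,\ell}),\qquad J_\ell=D(f_{0,\ell}\|f_{1,\ell}),\qquad I_\kappa=\sum_{\ell\in\kappa}I_\ell .
$$
We assume that these numbers are positive and finite, and that each log likelihood ratio has variance at most $V<\infty$ under both densities.

Let $S_{n,\ell}=1$ if $X_{n,\ell}$ is observed, and $S_{n,\ell}=0$ otherwise. We allow randomization through independent variables $\xi_0,\xi_1,\dots$, independent of the observations, with $\xi_n$ revealed to all nodes at time $n$. The information $\mathcal I_{n,\ell}$ of sensor $\ell$ consists of $\xi_0,\dots,\xi_n$ and of its own decisions and observations up to time $n$. We write $\mathcal I_n=(\mathcal I_{n,1},\dots,\mathcal I_{n,L})$.

Both $S_{n+1,\ell}$ and the message $Y_{n,\ell}$, which may be NULL, are functions of $\mathcal I_{n,\ell}$. The fusion center chooses a stopping time $\tau$ based on the messages and the $\xi_n$. There is no feedback, so the control laws of the sensors are defined for all $n$, whatever the value of $\tau$.

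The false alarm rate is $\mathsf{FAR}=1/\mathbb E_\infty[\tau]$, and the two delays are
$$
\mathsf{WADD}_\kappa=\sup_\gamma\operatorname{ess\,sup}\mathbb E_\gamma^\kappa[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}],\qquad
\mathsf{CADD}_\kappa=\sup_\gamma\mathbb E_\gamma^\kappa[\tau-\gamma\mid\tau\ge\gamma].
$$
They satisfy $\mathsf{CADD}_\kappa\le\mathsf{WADD}_\kappa$.

In [1] each sensor runs the DE-CuSum algorithm, in which it sleeps for a bounded time whenever its statistic becomes negative. It is shown there, with the help of [6], that the sum of the censored statistics attains the optimal delay $|\log\alpha|/I_\kappa$ to first order under $\mathsf{FAR}\le\alpha$. This holds for every $\kappa$ and for any fixed positive budgets on observations and transmissions.

## III. Problem Formulation and Lower Bounds for Outlying Sequence Identification

A policy $\Pi$ now also specifies a subset $\hat\kappa$, announced at time $\tau$. Its probability of misidentification is
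$$
\mathsf{PMI}=\max_\kappa\sup_\gamma\mathbb P_\gamma^\kappa(\tau<\infty,\ \hat\kappa\ne\kappa\mid\tau\ge\gamma).
$$
The pre-change duty cycle of sensor $\ell$ is
$$
\mathsf{PDC}_\ell=\limsup_{H\to\infty}\frac{\mathbb E_\infty\big[\sum_{n=1}^{\tau\wedge H}S_{n,\ell}\big]}{\mathbb E_\infty[\tau\wedge H]} .
$$
The pre-change transmission cost $\mathsf{PTC}_\ell$ is defined in the same way, with the indicator of $\{Y_{n,\ell}\ne\text{NULL}\}$ in place of $S_{n,\ell}$.

When $\mathbb E_\infty[\tau]<\infty$, these are the long-run costs of a network that is restarted after each false alarm. The averages in [1] ignore $\tau$. They therefore do not restrict sampling over any fixed finite interval, which makes them unsuitable for a converse. Our algorithm satisfies both versions of the constraints.

**Problem 3.1.** Minimize $\mathsf{WADD}_\kappa(\Pi)$ subject to
$$
\mathsf{FAR}\le\alpha,\qquad\mathsf{PMI}\le\epsilon,\qquad\mathsf{PDC}_\ell\le\beta_\ell,\qquad\mathsf{PTC}_\ell\le\sigma_\ell\quad\text{for all }\ell.\tag{1}
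$$

**Problem 3.2.** Minimize $\mathsf{CADD}_\kappa(\Pi)$ subject to (1).

Throughout, $\beta_\ell,\sigma_\ell\in(0,1]$ and $\lambda>0$ are fixed, and
$$
\alpha=\epsilon^\lambda,\qquad b=|\log\epsilon|\to\infty .
$$
A family $\{\Pi_\epsilon\}$ is *feasible* if it satisfies (1) for all small $\epsilon$.

### A. Schedules and clearing times

We measure time in units of $b$. A *schedule* is a vector $F=(F_1,\dots,F_L)$ of nondecreasing 1-Lipschitz functions on $\mathbb R$ that vanish at $0$. The increment $F_\ell(x,y)=F_\ell(y)-F_\ell(x)$ represents the sampling done by sensor $\ell$ during $[x,y]$ if it is unaffected. A random schedule is *admissible* if the law of $F(x+\cdot)-F(x)$ does not depend on $x$, and $\mathbb E[F_\ell(1)]\le\beta_\ell$ for all $\ell$.

Let
$$
d_\kappa=\max\Big\{\frac{\lambda}{I_\kappa},\ \frac1{\min_{\ell\in\kappa}I_\ell}\Big\},\qquad p_\ell=\frac1{\beta_\ell J_\ell}.
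$$
The *clearing time* $T_\kappa(x;F)$ is the least $t\ge d_\kappa$ such that
$$
I_\kappa s+J_\ell F_\ell(x+s,x+t)\ge1\qquad\text{for all }\ell\notin\kappa\text{ and }s\in[0,t].\tag{2}
$$
It is infinite if there is no such $t$. The left side of (2) is the information that separates a change in $\kappa$ at time $x$ from a change in $\kappa\cup\{\ell\}$ at time $x+s$.

Since $I_\kappa d_\kappa\ge1$, condition (2) holds for every $t\ge T_\kappa(x;F)$. The following properties are immediate from (2).

- (a) The function $x+T_\kappa(x;F)$ is nondecreasing in $x$.
- (b) Increasing the increments of $F$ cannot increase $T_\kappa$.
- (c) For $c\ge1$, we have $T_\kappa(cx;F(\cdot/c))\le c\,T_\kappa(x;F)$.

### B. Lower bounds

Fix a feasible family. For each small $\epsilon$ choose $H$ so large that
$$
Z:=\mathbb E_\infty[\tau\wedge H]\ge\frac1{2\alpha},\qquad
\mathbb E_\infty\Big[\sum_{n\le\tau\wedge H}S_{n,\ell}\Big]\le\Big(\beta_\ell+\frac1b\Big)Z\quad\text{for all }\ell.\tag{3}
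$$
Note that $\mathbb P^\kappa_\gamma(\tau\ge\gamma)=\mathbb P_\infty(\tau\ge\gamma)$, and that these probabilities sum to $Z$ over $\gamma\le H$. Let $n_0=\lfloor b^{9/8}\rfloor$ and $N_\ell(m,n)=\sum_{k=m}^nS_{k,\ell}$.

**Lemma 3.1.** *For each $\kappa$ there are a constant $C$ and events $A_\gamma$ and $B_\gamma\subset\{\tau\ge\gamma\}$ with*
$$
\mathbb P_\gamma^\kappa(A_\gamma\mid\mathcal I_{\gamma-1})\le Cb^{-3/8},\qquad
\sum_{\gamma\le H}\mathbb P_\gamma^\kappa(B_\gamma)\le Cn_0e^{-b^{3/4}}Z,
$$
*such that on $\{\gamma\le\tau<\gamma+n_0\}\setminus(A_\gamma\cup B_\gamma)$,*
$$
\tau-\gamma+1\ge d_\kappa b-Cb^{3/4},\tag{4}
$$
$$
I_\kappa(m-\gamma)+J_\ell N_\ell(m,\tau)\ge b-Cb^{3/4}\qquad\text{for all }\ell\notin\kappa,\ \gamma\le m\le\tau.\tag{5}
$$

*Proof.* Let $\Lambda_j(m,n)$ be the sum of the log likelihood ratios observed by sensor $j$ during $[m,n]$. Put $e_j=I_j$ for $j\in\kappa$ and $e_j=-J_j$ otherwise. Under $\mathbb P^\kappa_\gamma$, the process $\Lambda_j(\gamma,n)-e_jN_j(\gamma,n)$ is a martingale whose increments have conditional variance at most $V$. Let $A_\gamma$ be the event that one of these $L$ martingales exceeds $b^{3/4}$ in absolute value before time $\gamma+n_0$. Kolmogorov's inequality gives the first bound.

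Let $B_\gamma$ be the event that $\gamma\le\tau<\gamma+n_0$ and at least one of the following holds:

1. $\hat\kappa\ne\kappa$.
2. $\sum_{j\in\kappa}\Lambda_j(\gamma,\tau)\le\lambda b-b^{3/4}$.
3. $\hat\kappa=\kappa$, and for some nonempty $\kappa'\ne\kappa$ and some $m\in[\gamma,\tau]$,
$$\sum_{j\in\kappa}\Lambda_j(\gamma,\tau)-\sum_{j\in\kappa'}\Lambda_j(m,\tau)\le b-b^{3/4}.$$

Case 1 has probability at most $\epsilon\,\mathbb P_\infty(\tau\ge\gamma)$.

By a change of measure to $\mathbb P_\infty$, case 2 has probability at most $\alpha^{-1}e^{-b^{3/4}}\mathbb P_\infty(\gamma\le\tau<\gamma+n_0)$. The sum of this over $\gamma$ is at most $2n_0e^{-b^{3/4}}Z$.

The expression in case 3 is the log likelihood ratio of $\mathbb P_\gamma^\kappa$ to $\mathbb P_m^{\kappa'}$ at time $\tau$. Each pair $(\kappa',m)$ therefore contributes at most
$$
e^{b-b^{3/4}}\,\mathbb P_m^{\kappa'}(m\le\tau<\infty,\ \hat\kappa=\kappa)\le e^{-b^{3/4}}\,\mathbb P_\infty(\tau\ge\gamma).
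$$
There are at most $2^Ln_0$ pairs, and the second bound follows.

Now work outside $A_\gamma\cup B_\gamma$. The failure of case 3 for $\kappa'=\kappa\cup\{\ell\}$ gives (5). The failure of case 2 gives $I_\kappa(\tau-\gamma+1)\ge\lambda b-O(b^{3/4})$. It remains to show that $I_j(\tau-\gamma+1)\ge b-O(b^{3/4})$ for $j\in\kappa$. If $|\kappa|\ge2$, take $\kappa'=\kappa\setminus\{j\}$ and $m=\gamma$ in case 3. If $\kappa=\{j\}$, take $m=\tau$ in (5). ∎

**Theorem 3.1.** *For any feasible family and any sequence $\epsilon\to0$, there are a subsequence and an admissible schedule $F$ such that, along the subsequence,*
$$
\liminf\frac{\mathsf{CADD}_\kappa}{b}\ge\mathbb E[T_\kappa(0;F)]\qquad\text{for every }\kappa.
$$

*Proof.* Introduce a random change point $\Gamma$ through the probability measure
$$
\mathbb Q^\kappa(\Gamma=\gamma,\ \cdot\ )=Z^{-1}\,\mathbb P_\gamma^\kappa(\ \cdot\ \cap\{\tau\ge\gamma\}),\qquad 1\le\gamma\le H.
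$$
Define $\mathbb Q^\infty$ in the same way from $\mathbb P_\infty$. With $S_{n,\ell}=0$ for $n\le0$, let
$$
F^\epsilon_\ell(t)=\frac1b\int_0^{bt}S_{\Gamma+\lfloor u\rfloor,\ell}\,du .
$$
The schedules form a compact metric space under locally uniform convergence. Hence, along a subsequence, $F^\epsilon$ converges in law under $\mathbb Q^\infty$ to some $F$.

A $\mathbb Q^\infty$-expectation is $Z^{-1}$ times the $\mathbb P_\infty$-expectation of a sum over $\gamma\le\tau\wedge H$. Replacing $\Gamma$ by $\Gamma+i$ therefore changes the expectation of a function bounded by one by at most $2|i|/Z$. This tends to zero when $i=O(b)$. It follows that $F$ has stationary increments and, by (3), that $\mathbb E[F_\ell(1)]\le\beta_\ell$.

Fix $\kappa$. The vector $\mathcal I_{\gamma-1}$, the $\xi_n$, and the streams outside $\kappa$ have the same joint law under $\mathbb P_\gamma^\kappa$ and $\mathbb P_\infty$. Since there is no feedback, $(F^\epsilon_\ell)_{\ell\notin\kappa}$ has the same law under $\mathbb Q^\kappa$ and $\mathbb Q^\infty$.

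Let $\Delta=(\tau-\Gamma+1)/b$. Its $\mathbb Q^\kappa$-mean is at most $(\mathsf{CADD}_\kappa+1)/b$. Pass to a further subsequence that realizes the lower limit and along which $(\Delta,(F_\ell^\epsilon)_{\ell\notin\kappa})$ converges in law. Denote the limit by $(\Delta^*,(F_\ell)_{\ell\notin\kappa})$, where $\Delta^*\in[0,\infty]$.

By Lemma 3.1, with probability tending to one, either $\Delta>n_0/b$, or $\Delta\ge d_\kappa-o(1)$ and
$$
\min_{0\le s\le\Delta}\big[I_\kappa s+J_\ell F^\epsilon_\ell(s,\Delta)\big]\ge1-o(1)\qquad\text{for all }\ell\notin\kappa.
$$
This minimum is jointly continuous in the schedule and in $\Delta<\infty$, and $n_0/b\to\infty$. Hence $\Delta^*\ge T_\kappa(0;F)$ almost surely. Fatou's lemma completes the proof. ∎

**Theorem 3.2.** *For any feasible family and every $\kappa$,*
$$
\liminf_{\epsilon\to0}\frac{\mathsf{WADD}_\kappa}{b}\ge w_\kappa:=\max\Big\{d_\kappa,\ \max_{\ell\notin\kappa}p_\ell\Big\},
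$$
*where a maximum over the empty set is zero.*

*Proof.* The bound $d_\kappa$ follows from Theorem 3.1. Fix $\ell\notin\kappa$ and put $k=\lfloor(b-Cb^{3/4})/J_\ell\rfloor$. Let $U_\gamma$ be the number of slots, counted from $\gamma$, that sensor $\ell$ needs to take $k$ observations, truncated at $n_0$.

By (5), $\tau-\gamma+1\ge U_\gamma$ on $\{\tau\ge\gamma\}\setminus(A_\gamma\cup B_\gamma)$. Since there is no feedback, the law of $U_\gamma$ given $\mathcal I_{\gamma-1}$ is the same under $\mathbb P_\gamma^\kappa$ and $\mathbb P_\infty$. Thus, on $\{\tau\ge\gamma\}$,
$$
\mathbb E_\infty[U_\gamma\mid\mathcal I_{\gamma-1}]\le W'+n_0\,\mathbb P_\gamma^\kappa(B_\gamma\mid\mathcal I_{\gamma-1}),\qquad W'=\mathsf{WADD}_\kappa+1+Cb^{3/4}.\tag{6}
$$

Cut time into intervals that start at $\gamma_0=1$ and $\gamma_{i+1}=\gamma_i+U_{\gamma_i}$. Let $N_0$ be the number of intervals that start by time $\tau\wedge H$. They cover $[1,\tau\wedge H]$, and whether one of them starts at $\gamma$ is determined by $\mathcal I_{\gamma-1}$. Summing (6) over these intervals and using Lemma 3.1, we get
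$$
Z\le W'\,\mathbb E_\infty[N_0]+o(Z).
$$
Each of the $N_0$ intervals except the last lies in $[1,\tau\wedge H]$, and either contains $k$ observations or has length $n_0$. By (3),
$$
\mathbb E_\infty[N_0]\le1+\frac{(\beta_\ell+1/b)Z}{k}+\frac Z{n_0}=(\beta_\ell+o(1))\frac Zk .
$$
Hence $W'\ge(1-o(1))k/\beta_\ell=(1-o(1))\,p_\ell b$. ∎

## IV. A Data-Efficient Algorithm for Outlying Sequence Identification

We now turn a periodic schedule into a policy, which we call the DE-Clear algorithm. The fusion center knows when each sensor is required to observe, so silence at those times counts as evidence that the sensor is unaffected.

Let $F$ be a deterministic schedule whose increments have period $P$, with $0<F_\ell(P)\le\beta_\ell P$ for all $\ell$. Then $T_\kappa(\cdot;F)$ is periodic and bounded. By property (a) it is Riemann integrable. Put
$$
K=\lceil\log b\rceil,\qquad R=K^2,\qquad h=P/R,\qquad M=\lceil(1+K^{-1/2})hb\rceil .
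$$
*Frame* $j$ consists of the slots $(j-1)M+1,\dots,jM$.

The *calendar* $\mathcal C_\ell\subset\mathbb Z$ of sensor $\ell$ is built as follows. Take the indices $i\in\{1,\dots,R\}$ with $\lfloor F_\ell(ih)/h\rfloor>\lfloor F_\ell((i-1)h)/h\rfloor$. Delete the first $2K$ of them, add the multiples of $K$, and extend with period $R$. For small $\epsilon$ the calendar has density at most $\beta_\ell-1/K$. Moreover, uniformly for $0\le j-i=O(R)$,
$$
h\,|\mathcal C_\ell\cap(i,j]|\ge F_\ell(ih,jh)-O(1/K).\tag{7}
$$

**Algorithm 4.1 (DE-Clear: $\Pi_F$).** At time $0$, draw a phase $\theta$ uniformly from $\{0,\dots,R-1\}$ and reveal it to all nodes.

1. Sensor $\ell$ observes the whole of frame $j$ if $j+\theta\in\mathcal C_\ell$, or if it transmitted at the end of frame $j-1$. Otherwise it sleeps through the frame and stays silent.
2. At the end of an observed frame, let $z$ be the sum of the $M$ log likelihood ratios. The sensor stays silent if $z\le-M(J_\ell-1/K)$. It sends "1" if $z\ge M(I_\ell-1/K)$. Otherwise it sends "0".
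3. For nonempty $\kappa$ and $i\ge0$, let $r_\kappa(i)=\lceil T_\kappa((i+\theta)h;F)/h\rceil$. Let $E(\kappa,i)$ be the event that, in each of the frames $i+1,\dots,i+r_\kappa(i)$, the sensors in $\kappa$ send "1" and all the others are silent. The fusion center stops as soon as one of these events is completed, and announces that $\kappa$.

The last frame determines $\kappa$, so there are no ties.

## V. Asymptotic Optimality of the DE-Clear Algorithm

### A. Performance analysis

**Theorem 5.1.** *The family $\Pi_F$ is feasible, and for every $\kappa$,*
$$
\limsup_{\epsilon\to0}\frac{\mathsf{WADD}_\kappa}{b}\le\sup_xT_\kappa(x;F),\qquad
\limsup_{\epsilon\to0}\frac{\mathsf{CADD}_\kappa}{b}\le\frac1P\int_0^PT_\kappa(x;F)\,dx .
$$
*All the assertions except the one on $\mathsf{CADD}$ also hold when $\theta$ is fixed.*

*Proof.* Let $\bar r=O(K^2)$ be an integer that bounds all the $r_\kappa(i)$. Given the past, the sensors act independently within a frame, and the following bounds hold.

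- By Markov's inequality, a frame with law $f_{0,\ell}$ produces "1" with probability at most $e^{-M(I_\ell-1/K)}$. An observed frame with law $f_{1,\ell}$ produces silence with probability at most $e^{-M(J_\ell-1/K)}$.
- By Chebyshev's inequality, a frame with law $f_{0,\ell}$ produces a transmission with probability at most $q=VK^2/M=O(K^4/b)$. An observed frame with law $f_{1,\ell}$ fails to produce "1" with probability at most $q$.

*Wrong patterns.* Let $\zeta=\exp(-\min\{1,\lambda\}\,b/(2\sqrt K))$. We claim that for small $\epsilon$, all $i$ and $\gamma$, and all $\kappa'\ne\kappa$,
$$
\mathbb P_\infty(E(\kappa,i)\mid\mathcal I_{iM})\le\alpha\zeta,\qquad
\mathbb P_\gamma^{\kappa'}(E(\kappa,i)\mid\mathcal I_{iM})\le\epsilon\zeta.\tag{8}
$$
Write $r=r_\kappa(i)$ and $x=(i+\theta)h$. Recall that $rh\ge d_\kappa$ and $M/h\ge(1+K^{-1/2})b$.

The first probability is at most $e^{-rM(I_\kappa-L/K)}$, and $rhI_\kappa\ge\lambda$. This gives the first bound. If some $j\in\kappa$ lies outside $\kappa'$, the second probability is at most $e^{-rM(I_j-1/K)}$, and $rhI_j\ge1$. This gives the second bound in that case.

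Otherwise pick $\ell\in\kappa'\setminus\kappa$. Let $u$ be the number of the $r$ frames that end before $\gamma$. The sensors in $\kappa$ must send "1" in those frames. Sensor $\ell$ must be silent in its calendar frames among $i+u+2,\dots,i+r$, and these have law $f_{1,\ell}$. By (7) and (2), minus the logarithm of the probability is at least
$$
\frac Mh\Big[I_\kappa uh+J_\ell F_\ell(x+uh,x+rh)-O(1/K)\Big]\ge(1+K^{-1/2})(1-O(1/K))\,b .
$$
This proves (8).

*False alarms.* Let $\rho=\tau/M$ and $v_j=\mathbb P_\infty(\rho>j)$, so that $v_j=1$ for $j\le0$. By (8),
$$\mathbb P_\infty(\rho=j)\le2^L\bar r\alpha\zeta\,v_{j-\bar r}.$$
We claim that
$$
v_{j-\bar r}\le2v_j\qquad\text{for all }j.\tag{9}
$$
This is clear for $j\le0$. If it holds at $j-\bar r$, then for small $\epsilon$,
$$
v_{j-\bar r}-v_j\le2^L\bar r^2\alpha\zeta\,v_{j-2\bar r}\le2^{L+1}\bar r^2\alpha\zeta\,v_{j-\bar r}\le\tfrac12v_{j-\bar r},
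$$
so it holds at $j$. Consequently $\mathbb P_\infty(\rho=j)\le\alpha v_{j-1}$, and $\mathbb E_\infty[\tau]\ge\mathbb E_\infty[\rho]\ge1/\alpha$.

*Costs.* At most $(\beta_\ell-1/K)j+R$ of the first $j$ frames are calendar frames of sensor $\ell$. Every other observed frame follows a transmission, which has conditional probability at most $q$. Hence, for small $\epsilon$,
$$
\mathsf{PDC}_\ell\le\beta_\ell-1/K+q+O(\alpha R)\le\beta_\ell,\qquad\mathsf{PTC}_\ell\le1/M\le\sigma_\ell .
$$
The same count bounds the averages used in [1].

*Worst-case delay.* Let $\gamma$ lie in frame $j_0$. Let $i$ be the least integer with $i\ge j_0$ for which $K$ divides $i+1+\theta$. Every sensor observes frame $i+1$, and a sensor that sends "1" observes the next frame. So under $\mathbb P_\gamma^\kappa$, given $\mathcal I_{iM}$, the event $E(\kappa,i)$ has probability at least $1-L\bar rq=1-o(1)$.

If it fails, repeat the argument from the first such index that is at least $i+\bar r$. Each attempt uses at most $\bar r+K$ frames, and the expected number of repetitions is $o(1)$. Therefore, uniformly in $\gamma$ and in the history,
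$$
\mathbb E_\gamma^\kappa[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}]\le M\big(r_\kappa(i)+o(K^2)\big)=b\,\big(T_\kappa((i+\theta)h;F)+o(1)\big).\tag{10}
$$
This gives the bound on $\mathsf{WADD}_\kappa$.

*Misidentification.* Under $\mathbb P_\gamma^{\kappa'}$, a wrong decision with $\tau\ge\gamma$ requires $E(\kappa,i)\cap\{\rho>i\}$ for some $\kappa\ne\kappa'$ and some $i\ge j_0-\bar r$. By (8), (9) and (10), its probability is at most
$$
2^L\epsilon\zeta\sum_{i\ge j_0-\bar r}\mathbb P_\gamma^{\kappa'}(\rho>i)\le2^L\epsilon\zeta\,v_{j_0-1}\big(2\bar r+O(K^2)\big).
$$
Since $v_{j_0-1}=\mathbb P_\infty(\tau\ge\gamma)$, we get $\mathsf{PMI}\le\epsilon$ for small $\epsilon$.

*Conditional delay.* We first check that survival does not bias the phase, however large $\gamma$ is. Let $v_j(\theta)=\mathbb P_\infty(\rho>j\mid\theta)$ and $1\le k\le R$. With probability at least $1-LRq$, all the sensors are silent in the first $k$ frames. The network then evolves as a new one with phase $\theta+k$ modulo $R$. Thus
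$$
v_j(\theta)\ge v_{j+k}(\theta)\ge(1-LRq)\,v_j(\theta+k).
$$
Given $\tau\ge\gamma$, each phase therefore has probability $(1+o(1))/R$, uniformly in $\gamma$.

For a uniform phase, the point $(i+\theta)h$ in (10) is uniform on $K$ equally spaced points modulo $P$. Averaging (10) gives a Riemann sum for the stated integral. ∎

### B. Optimal delays for arbitrary sensors

**Theorem 5.2.** *For every $\kappa$, the optimal value of Problem 3.1 is asymptotic to*
$$
w_\kappa b=\max\Big\{\frac{|\log\alpha|}{I_\kappa},\ \max_{\ell\in\kappa}\frac{|\log\epsilon|}{I_\ell},\ \max_{\ell\notin\kappa}\frac{|\log\epsilon|}{\beta_\ell J_\ell}\Big\}.
$$
*One family of nonrandomized policies attains it for all $\kappa$.*

*Proof.* Take $F_\ell(t)=\beta_\ell t$, $P=1$ and $\theta=0$. The left side of (2) is affine in $s$, so $T_\kappa(x;F)=w_\kappa$ for all $x$. Now apply Theorems 5.1 and 3.2. ∎

Thus the transmission budgets and the duty cycles of the affected sensors remain free. The whole first-order cost of data-efficiency comes from the sensors at which nothing has happened.

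**Theorem 5.3.** *Let finite numbers $y_\kappa$ be given for some collection of subsets $\kappa$. The following are equivalent.*

1. *Some feasible family has $\limsup\mathsf{CADD}_\kappa/b\le y_\kappa$ for all these $\kappa$.*
2. *Some admissible schedule has $\mathbb E[T_\kappa(0;F)]\le y_\kappa$ for all these $\kappa$.*

*The optimal value of Problem 3.2 is asymptotic to $c_\kappa b$, where $c_\kappa$ is the infimum of $\mathbb E[T_\kappa(0;F)]$ over admissible schedules.*

*Proof.* Theorem 3.1 shows that 1 implies 2. For the converse we approximate $F$ by a periodic schedule.

Let $t_0$ be the largest of all the $d_\kappa$ and all the $1/J_\ell$. It bounds every clearing time when all the slopes equal one. Fix a large $\Theta$, and let $F^1,F^2,\dots$ be independent copies of $F$. Form the $k$th *piece* by following $F^k$ on $[0,\Theta]$ and then using slope one at all sensors for a time $t_0$. Join the first $m$ pieces and repeat them periodically.

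At a point $x\in[0,\Theta]$ of piece $k$, the new clearing time is at most $T_\kappa(x;F^k)$. This follows from property (b) if $x+T_\kappa(x;F^k)\le\Theta+t_0$, and from property (a) otherwise. On the rest of the piece, property (a) gives the bound $t_0+T_\kappa(0;F^{k+1})$, with indices taken modulo $m$.

By the strong law of large numbers, there are an $m$ and a realization for which the average clearing times are at most $y_\kappa+O(1/\Theta)$ and the average slopes are at most $\beta_\ell+O(1/\Theta)$. Stretch time by a factor $1+O(1/\Theta)$ to meet the budgets exactly. By property (c) and Theorem 5.1, the resulting family is feasible and has $\limsup\mathsf{CADD}_\kappa/b\le y_\kappa+O(1/\Theta)$. Letting $\Theta\to\infty$ slowly enough as $\epsilon\to0$ gives statement 1.

The last assertion follows from this construction and Theorem 3.1. ∎

### C. Optimality of bursts

We now solve the scheduling problem. For a nondecreasing continuous function $G$, let
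$$t_G(x)=\inf\{t\ge0:G(x+t)-G(x)\ge1\}.$$
For $0<a\le p$, call $G$ an *$(a,p)$-burst function* if it has slope $1/a$ on a translate of $[0,a]+p\mathbb Z$, and slope zero elsewhere. For such a function, $t_G$ equals $p$ inside a burst and falls linearly from $p$ to $a$ between bursts. The average of $\max\{d,t_G\}$ over a period is therefore
$$
\Phi(d,a,p)=\frac1p\Big(a\max\{d,p\}+\int_a^p\max\{d,t\}\,dt\Big).
$$

**Lemma 5.1.** *Let $G$ be a nondecreasing random function on $\mathbb R$ with stationary increments and slopes at most $1/a$. Suppose that $G(0)=0$ and $\mathbb E[G(1)]\le1/p$, where $p\ge a$. Then, for every $d\ge0$,*
$$
\mathbb E[\max\{d,t_G(0)\}]\ge\Phi(d,a,p).
$$
*If $d\le a<p$ and equality holds, then $G$ is almost surely an $(a,p)$-burst function.*

*Proof.* Write $t(x)=t_G(x)$ and $g(t)=\max\{d,t\}$. We may assume that $\mathbb E[t(0)]<\infty$. By stationarity, $G$ is then almost surely unbounded in both directions.

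Split Lebesgue measure as $dx=a\mu(dx)+\nu(dx)$, where $\mu=dG$. The measure $\nu\ge0$ records idle time. The window $W_x=[x,x+t(x))$ satisfies
$$
\mu(W_x)=1,\qquad\nu(W_x)=t(x)-a,\qquad\mu\{x:y\in W_x\}=1\ \text{ for every }y.\tag{11}
$$
The last identity holds because $y\in W_x$ means that $x\le y$ and $G(y)-G(x)<1$.

Write $\langle f\rangle_\mu=\mathbb E\int_0^1f\,d\mu$, and similarly for $\nu$. Consider a random measure on pairs $(x,y)$ whose law is invariant under diagonal shifts. It gives the same expected mass to $\{x\in[0,1)\}$ and to $\{y\in[0,1)\}$, as one sees by cutting the plane into unit squares. Apply this to the measures $\mu(dx)\,dy$ and $g(t(y))\,\mu(dx)\,\nu(dy)$, both restricted to $\{y\in W_x\}$. By (11),
$$
\langle t\rangle_\mu=1,\qquad
\langle g(t)\rangle_\nu=\mathbb E\int_0^1\mu(dx)\int_{W_x}g(t(y))\,\nu(dy).\tag{12}
$$

If $y\in W_x$, then $W_y$ contains $[y,x+t(x))$, and so
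$$
t(y)\ge a+\nu\big([y,x+t(x))\big).\tag{13}
$$
Since $\nu$ has no atoms, the inner integral in (12) is at least $\int_a^{t(x)}g$.

Put $\psi(t)=ag(t)+\int_a^tg$ and $m=\mathbb E[G(1)]>0$. On $[a,\infty)$ the function $\psi$ is convex. Also, $\psi(t)/t$ is nondecreasing there, because $\psi'(t)\ge g(t)\ge\psi(t)/t$. By (12) and Jensen's inequality,
$$
\mathbb E[g(t(0))]=a\langle g(t)\rangle_\mu+\langle g(t)\rangle_\nu\ \ge\ \langle\psi(t)\rangle_\mu\ \ge\ m\,\psi(1/m)\ \ge\ \frac{\psi(p)}p=\Phi(d,a,p).
$$

Now suppose that $d\le a<p$ and equality holds. Then $\psi$ is strictly convex and $\psi(t)/t$ is strictly increasing. So, almost surely, $t(x)=p$ for $\mu$-almost every $x$. Moreover, (13) is an equality for $\mu\otimes\nu$-almost every pair with $y\in W_x$.

Take a point $y$ for which this equality holds for $\mu$-almost every such $x$, and let $y^+=\max\{z:G(z)=G(y)\}$. Let $G(x)$ decrease to $G(y)-1$ through these values of $x$. Then $x+t(x)$ decreases to $y^+$, so $t(y)=a+y^+-y$. Hence $G$ has slope $1/a$ on $[y^+,y^++a]$.

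Since $t=p$ almost everywhere on this interval, continuity gives $G(x+p)=G(x)+1$ on all of it. So $G$ is constant on $[y^++a,y^++p]$, and the next burst starts at $y^++p$. By induction, $G$ agrees with a burst function to the right of $y^+$. Finally, $\mu$-almost every window has $\nu$-measure $p-a>0$, so $y$ can be taken arbitrarily far to the left. ∎

**Theorem 5.4.** *Fix $\kappa$, and for $\ell\notin\kappa$ let $a_\ell=1/\min\{J_\ell,I_\kappa\}$. If $p_\ell\le d_\kappa$ for all $\ell\notin\kappa$, then $c_\kappa=d_\kappa$. For every $\ell\notin\kappa$ with $p_\ell>d_\kappa$,*
$$
c_\kappa\ge\Phi(d_\kappa,a_\ell,p_\ell),
$$
*with equality if $\ell$ maximizes both $a_\ell$ and $p_\ell$ among the unaffected sensors.*

*Proof.* The first claim follows from $d_\kappa\le c_\kappa\le w_\kappa$.

Suppose that $p_\ell>d_\kappa$, and write $I=I_\kappa$, $J=J_\ell$, $a=a_\ell$ and $p=p_\ell$. Then $p\ge a$. Let $F$ be admissible. By the ergodic theorem, $\bar F=\lim_{t\to\infty}F_\ell(t)/t$ exists, is invariant under shifts, and has mean at most $\beta_\ell$. Define
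$$
\tilde G(t)=\begin{cases}\sup_{u\ge0}\,[JF_\ell(t+u)-Iu]&\text{if }J\bar F<I,\\ It&\text{otherwise,}\end{cases}
\qquad G=\tilde G-\tilde G(0).
$$
The function $G$ is finite and nondecreasing, and has stationary increments. Its slopes are at most $J$, since $F_\ell$ is 1-Lipschitz and $I\le J$ in the second case. They are also at most $I$, since $\tilde G(t)-It$ is nonincreasing. Its asymptotic slope is at most $J\bar F$, so $\mathbb E[G(1)]\le1/p$.

We claim that $t_G(0)\le t:=T_\kappa(0;F)$. We may assume that $t$ is finite. In the second case the claim follows from $It\ge1$. In the first case, (2) gives
$$
\tilde G(0)=\max\Big\{\max_{0\le s\le t}[JF_\ell(s)-Is],\ \tilde G(t)-It\Big\}\le\max\{JF_\ell(t)-1,\ \tilde G(t)-1\}=\tilde G(t)-1.
$$
Thus $T_\kappa(0;F)\ge\max\{d_\kappa,t_G(0)\}$, and Lemma 5.1 gives the lower bound.

Now suppose that $a$ and $p$ are both maximal. Let $G$ be an $(a,p)$-burst function with $G(0)=0$. Take $F_j=G/J_j$ for $j\notin\kappa$, and $F_j(t)=\beta_jt$ for $j\in\kappa$. For $j\notin\kappa$ the slopes are at most $1/(aJ_j)\le1$, and the average slope is $1/(pJ_j)\le\beta_j$. Since $1/a\le I_\kappa$, the left side of (2) is smallest at $s=0$. Hence $T_\kappa(x;F)=\max\{d_\kappa,t_G(x)\}$, whose average is $\Phi(d_\kappa,a,p)$. A uniform random shift makes this schedule admissible. ∎

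Theorem 5.4 gives $c_\kappa$ in closed form whenever the unaffected sensors have a common duty cycle, whatever their distributions. It also does so whenever they have a common $J_\ell$, whatever their duty cycles.

The gain from bursts has a simple source. Each burst is just long enough to clear a sensor. The longest wait is then the same as with even sampling, but a change that occurs between bursts waits on average for only half of the sleep.

DE-CuSum sampling cannot realize this gain. Suppose that each sensor runs DE-CuSum with fixed parameters, bounded sleep times and long-run duty cycle $\beta_\ell$. From any state it reaches a renewal after skipping a bounded number of slots. By the law of large numbers, the limit schedule in Theorem 3.1 satisfies $F_\ell(t)\ge\beta_\ell t$ for $t\ge0$, and admissibility forces equality. Hence $\mathsf{CADD}_\kappa\ge(1-o(1))w_\kappa b$ for every feasible choice of messages and fusion rule. The same argument applies to fractional sampling by independent coin tosses.

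### D. Uniform optimality over the outlying subset

The schedule in Theorem 5.4 depends on $\kappa$, which is unknown. Call a feasible family *uniformly optimal* if $\mathsf{CADD}_\kappa\sim c_\kappa b$ for every $\kappa$. The next theorem covers, in particular, sensors with the same Gaussian mean shift. Let
$$
\varphi(\beta)=\frac1{2\beta}+1-\frac\beta2 .
$$

**Theorem 5.5.** *Suppose that $J_\ell=J\le I_\ell$ for all $\ell$, and that $\lambda\le1$. Then, for every $\kappa\ne\{1,\dots,L\}$,*
$$
c_\kappa=\frac1J\,\varphi\Big(\min_{\ell\notin\kappa}\beta_\ell\Big).
$$
*For $L\ge3$, a uniformly optimal family exists if and only if*
$$
\beta_i/\beta_j\text{ is an integer whenever }\beta_j\le\beta_i<1.\tag{14}
$$
*When (14) holds, one family is asymptotically optimal for both Problem 3.1 and Problem 3.2, for every $\kappa$.*

*Proof.* Here $a_\ell=a=1/J\ge d_\kappa$ and $p_\ell=a/\beta_\ell$. A direct calculation gives $\Phi(d_\kappa,a,a/\beta)=a\varphi(\beta)$, so the formula follows from Theorem 5.4.

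Since $I_\kappa\ge J$, the left side of (2) is smallest at $s=0$ for every schedule. Writing $t_\ell=t_{JF_\ell}\ge a$, we get
$$
T_\kappa(x;F)=\max_{\ell\notin\kappa}t_\ell(x),\qquad\kappa\ne\{1,\dots,L\}.\tag{15}
$$

Assume (14). Give $F_\ell$ slope one on $[0,a]+p_\ell\mathbb Z$ and slope zero elsewhere. This schedule has period $\max_\ell p_\ell$. If $\beta_j\le\beta_i$, sensor $i$ is active whenever sensor $j$ is, so $t_i\le t_j$. The maximum in (15) is therefore always attained by the unaffected sensor with the smallest duty cycle. Its average is $c_\kappa$ and its supremum is $w_\kappa$. For the full set, $T_\kappa=d_\kappa=c_\kappa=w_\kappa$. Theorem 5.1 now gives optimality for both problems.

Conversely, suppose that a uniformly optimal family exists. By Theorem 5.3, one admissible schedule has $\mathbb E[T_\kappa(0;F)]=c_\kappa$ for all $\kappa$. Let $\beta_j<\beta_i<1$.

First take $\kappa$ to be the complement of $\{i\}$, and then of $\{j\}$. By (15) and the equality case of Lemma 5.1, $JF_i$ and $JF_j$ are almost surely burst functions, with burst length $a$ and periods $p_i$ and $p_j$.

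Next take the complement of $\{i,j\}$, which is nonempty because $L\ge3$. This gives
$$
\mathbb E[\max\{t_i(0),t_j(0)\}]=a\varphi(\beta_j)=\mathbb E[t_j(0)].
$$
By stationarity, almost surely $t_i(x)\le t_j(x)$ for all rational $x$.

Let a burst of sensor $j$ start at $x_0$. For rational $x$ just below $x_0$ we have $x+t_j(x)=x_0+a$, and so $F_i(x,x_0+a)\ge a$. Letting $x\uparrow x_0$ shows that $[x_0,x_0+a]$ is also a burst of sensor $i$. The same holds at $x_0+p_j$. Hence $p_j/p_i=\beta_i/\beta_j$ is an integer. ∎

## VI. Numerical Results

We evaluate the limiting formulas; no simulation is involved. Take identical sensors with a Gaussian mean shift, so that $I_\ell=J_\ell=I$. Let $\alpha=\epsilon$ and $\beta_\ell=\beta$, and suppose that $m<L$ sensors are affected. The table gives the optimal delays in units of $|\log\epsilon|/I$.

| $\beta$ | Detection only [1] | Identification, $\mathsf{WADD}$ | Identification, $\mathsf{CADD}$ |
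|---|---|---|---|
| 1 | $1/m$ | 1 | 1 |
| 0.5 | $1/m$ | 2 | 1.75 |
| 0.25 | $1/m$ | 4 | 2.875 |
| 0.1 | $1/m$ | 10 | 5.95 |

The $\mathsf{WADD}$ column is also a lower bound on the $\mathsf{CADD}$ of DE-CuSum sampling and of fractional sampling. Its ratio to the last column tends to two as $\beta\to0$. One of the examples in [1] has $L=10$, $m=7$ and $\beta=0.5$. There, identification takes asymptotically 14 times as long as detection under Lorden's criterion, and 12.25 times as long under Pollak's.

With three such sensors and unequal budgets, the duty cycles $(1/2,1/4,1/8)$ admit a uniformly optimal family. The duty cycles $(1/2,1/3,1/6)$ do not.

## VII. Conclusions

We determined, to first order, how long a network without feedback needs to name its outlying sequences. Rare one-bit messages suffice, but the duty cycles of the unaffected sensors limit the delay. Under Lorden's criterion, even sampling is optimal for all subsets at once. Under Pollak's criterion the optimum is the value of a scheduling problem. Bursts solve this problem when one unaffected sensor is the hardest to clear, and uniform optimality can require the duty cycles to divide one another.

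The results are for a fixed network and a fixed ratio $|\log\alpha|/|\log\epsilon|$. The parameters of the DE-Clear algorithm were chosen for the proof and have not been tuned for moderate $\epsilon$. Its optimality under Pollak's criterion uses one random phase shared by all nodes. A closed form for $c_\kappa$ when no unaffected sensor maximizes both $a_\ell$ and $p_\ell$ remains open.

## References

[1] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest outlying sequence detection in sensor networks," arXiv:1411.0183, 2014.

[2] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, 2013.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[4] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, 1985.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

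[6] Y. Mei, "Efficient scalable schemes for monitoring a large number of data streams," *Biometrika*, 2010.

[7] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Trans. Inf. Theory*, 2016.

[8] I. V. Nikiforov, "A generalized change detection problem," *IEEE Trans. Inf. Theory*, 1995.

[9] I. V. Nikiforov, "A lower bound for the detection/isolation delay in a class of sequential tests," *IEEE Trans. Inf. Theory*, 2003.

[10] T. L. Lai, "Sequential multiple hypothesis testing and efficient fault detection-isolation in stochastic systems," *IEEE Trans. Inf. Theory*, 2000.

[11] A. Warner and G. Fellouris, "Sequential change diagnosis revisited and the Adaptive Matrix CuSum," arXiv:2211.12980, 2022.

[12] A. Warner and G. Fellouris, "Worst-case misidentification control in sequential change diagnosis using the min-CuSum," *IEEE Trans. Inf. Theory*, 2024.

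[13] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[14] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[15] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, 2005.

[16] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, 1989.

[17] V. Chandar and A. Tchamkerten, "Sampling constrained asynchronous communication: How to sleep efficiently," arXiv:1501.05930, 2015.

[18] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.
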